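\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\ee}{\mathrm{e}}
\title{\LARGE\bf The LMI Pareto Front Is the Exact Limit of Continuous Observers of Subexponential Order for Coupled Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LMI designs of Lipschitz nonlinear observers produce a Pareto front between the admissible Lipschitz constant and the disturbance attenuation level. The front comes from a sufficient condition for one observer structure. We prove that, once a scalar multiplier is left free, it is also an exact barrier. Consider $r$ copies of any linear plant without parametric uncertainty, coupled through a known Lipschitz nonlinearity that depends on a known input. Fix a decay rate, which also weights the $\mathcal L_2$ norms. Where the LMI is feasible, an observer of order linear in $r$ works for every such nonlinearity. At any point strictly beyond the front, and for all large $r$, some nonlinearity forces every observer that depends continuously on its input signals to have exponentially many states in $r$, whatever its structure. Exponential order suffices for convergence and a finite $\mathcal L_2$ gain when motions with zero output have bounded overshoot at a slightly larger Lipschitz constant. Exponential order can also be necessary without copies. For large $n$, a chain of $n$ integrators with an explicit input-dependent perturbation of Lipschitz constant $\ee^{-n/8}$ has exponentially convergent observers, but no continuous convergent observer of order below $\ee^{n/20}$.
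\end{abstract}

\emph{Keywords:} Lipschitz Systems, Nonlinear $H_\infty$ Filtering, Pareto Front, Observer Order, Converse Theorems

\section{Introduction}

Observer design for a linear plant with a Lipschitz nonlinearity goes back to Thau \cite{Thau}. The central question has been how large the Lipschitz constant may be. Its relation to Riccati equations and to the distance to unobservability was studied in \cite{Raj,RajCho,Aboky}. Later designs use dynamic gains \cite{Pertew}, Jacobian bounds \cite{Zem} or integral quadratic constraints \cite{Bhat,Virdis}. Abbaszadeh and Marquez \cite{AM} treat the Lipschitz constant as a variable of a linear matrix inequality (LMI). For a prescribed decay rate, they compute the Pareto front between this constant and the $\mathcal L_2$ gain.

Such a design leaves open what a different observer could achieve. The general necessary conditions are forms of detectability \cite{SW,ABS}, while finer ones assume a particular kind of Lyapunov function \cite{Praly}. Suitably detectable systems admit moving horizon estimators \cite{KM}, but these store past signals. For autonomous systems, order $2n+2$ is enough under weak assumptions \cite{AP}. Small gain conditions are known to be exact for unknown time-varying operators \cite{MT,Shamma}, and after passing to infinitely many copies \cite{BFT}. Those results concern a perturbation that is unknown. An observer knows its nonlinearity and may use this knowledge in any way.

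This paper identifies what the LMI front measures. It is the point at which the number of observer states must jump from linear to exponential. We treat plants with known inputs and no parametric uncertainty, and observers that depend continuously on their input signals. The results are as follows.
\begin{itemize}
\item (Exact front) For $r$ coupled copies of any linear part, order $nr$ suffices where the LMI is feasible. Strictly beyond the front, the worst nonlinearity requires order at least $\ee^{cr}$ for large $r$. The LMI is the error block of that in \cite{AM}, with one scalar multiplier left free.
\item (Sufficiency of exponential order) If motions with zero output have bounded overshoot at a slightly larger Lipschitz constant, an observer of exponential order converges exponentially and has a finite $\mathcal L_2$ gain. For long integrator chains this holds at Lipschitz constants exponentially larger than the LMI optimum.
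\item (A single plant) Without copies, one explicit nonlinearity with two scalar nonlinear terms gives a lower bound on the order in terms of the LMI optimum. On an integrator chain the bound is exponential in the dimension.
\end{itemize}
In particular, no continuous observer of polynomial order can move the front uniformly in the number of copies. This covers high-gain observers, extended Kalman filters, and dynamic gains or neural observers with polynomially many states. We know of no earlier result that ties the LMI optimum to the order of general nonlinear observers.

The idea of the lower bound is simple. The input presents many candidate motions at once, all with the same output. An observer with too few states must forget the details of one group of candidates. The true motion is then taken from that group, and the process repeats. Topological lower bounds for continuous encodings are familiar in approximation theory \cite{DHM}. Here the loss of information has to be sustained for all time, with no loss in the Lipschitz constant.

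Section 2 states the problem. Section 3 proves that the front is exact. Section 4 constructs observers of exponential order. Section 5 treats a single plant and ends with the integrator chain as an example.

\section{Problem Statement}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the induced norm. Fix real matrices $A\in\R^{n\times n}$, $B$, $C$, $D$ and $H$ of compatible sizes. For $r\ge1$ consider
\begin{equation}
(\Sigma_r):\qquad \dot x=Ax+\Phi(x,u)+Bw,\qquad y=Cx+Dw,
\end{equation}
where $x\in\R^{n\times r}$, and $y$ and $w$ also have $r$ columns. The columns are $r$ copies of the linear plant, coupled through $\Phi$. The ordinary plant is $(\Sigma_1)$.

The disturbance $w$ is locally square integrable. The known input $u$ is piecewise continuous, with values and one-sided limits in a subset $\mathcal U$ of a Euclidean space. We call $\Phi$ \emph{$\gamma$-admissible} if it is continuous and
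\begin{equation}
\|\Phi(x_1,u)-\Phi(x_2,u)\|\le\gamma\|x_1-x_2\|\qquad\text{for all }x_1,x_2\text{ and }u\in\mathcal U .
\end{equation}

\subsection{Observers of Finite Order}

\textbf{Definition 1.} An \emph{observer of order $N$} has a state $\xi(t)\in\R^N$, a fixed initial state $\xi(0)$, and an estimate $\hat x(t)$, defined along every trajectory of the plant. For $s<t$, the state $\xi(t)$ and the function $\hat x\in\mathcal L_2(s,t]$ are determined by $s$, $t$, $\xi(s)$ and the signals $(u,y)$ on $(s,t]$. Both depend continuously on these signals, with respect to uniform convergence.\\

All observers below are meant in this sense. The definition includes
\[
\dot\xi=F_0(t,\xi,u,y),\qquad \hat x=F_1(t,\xi,u,y),
\]
with $F_0,F_1$ continuous and $F_0$ locally Lipschitz in $\xi$, as long as the solutions exist. Continuous resets at fixed times are also allowed. The maps may be designed with full knowledge of $\Phi$, and their complexity is unrestricted. The lower bounds use the definition only for bounded signals. Some regularity is needed for the order to be meaningful, since a discontinuous map can pack many real numbers into one.

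\subsection{Decay Rate and Attenuation Level}

Let $e=x-\hat x$ and $z=He$. Given $\mu>0$ and $\beta\ge0$, an observer has \emph{performance $(\mu,\beta)$} if, for all inputs and initial states,
\begin{align}
&\ee^{\beta t}e(t)\to0\quad\text{when }w=0,\label{decay}\\
&\int_0^T\ee^{2\beta t}\big(\|z\|^2-\mu^2\|w\|^2\big)dt\le\kappa(x(0))\quad\text{for all }T\text{ and }w,\label{gain}
\end{align}
where $\kappa$ is any finite function. For $\beta=0$, \eqref{gain} is the usual $\mathcal L_2$ gain bound with a bias for the initial state. An observer is \emph{convergent} if \eqref{decay} holds with $\beta=0$.

\subsection{The LMI Front}

Let $\mathcal F_\beta$ be the set of positive pairs $(\gamma,\mu)$ for which there are $P>0$, $G$ and $\tau>0$ with
\begin{equation}
\begin{bmatrix}
A^TP+PA+2\beta P-C^TG^T-GC+H^TH+\tau\gamma^2I & P & PB-GD\\
\star&-\tau I&0\\
\star&\star&-\mu^2I
\end{bmatrix}<0 .\label{LMI}
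\end{equation}
For $\tau=1$ this is, up to a Schur complement, the error block of \cite[Theorem 1]{AM} without parametric uncertainty. Feasibility is preserved when $\gamma$ decreases or $\mu$ increases. The boundary of $\mathcal F_\beta$ in the positive quadrant is the \emph{Pareto front}. We denote by $\gamma^*$ the supremum of the feasible $\gamma$ when $B,D,H$ and $\beta$ are zero, with $\gamma^*=0$ if there is none.

\section{Exactness of the Pareto Front}

The proof of the main theorem uses three lemmas. The first describes what a continuous map into $\R^N$ must forget. It is a relative of Lov\'asz's colorful Helly theorem \cite{Barany} and of the topological theorems in \cite{KalaiM,Karasev}. Its proof uses the classical covering of $\R^N$ by shifted grids.

Let $\W_1,\dots,\W_m$ be disjoint nonempty finite sets. Let $\mathcal S$ be the compact set of tuples $\alpha=(\alpha_1,\dots,\alpha_m)$ in which $\alpha_j$ is a probability vector on $\W_j$ and at least one $\alpha_j$ is a point mass. We write $\alpha_j=a$ for the point mass at $a$.\\

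\emph{\textbf{Lemma 1.} Let $m>N$, let $F:\mathcal S\to\R^N$ be continuous, and let $X_a\subset\mathcal S$ be closed for each $a\in\bigcup_j\W_j$. Assume that, whenever $\alpha_j=a_j$ for all $j$ in a set of $m-N$ indices, we have $\alpha\in X_{a_j}$ for one of these indices. Then $\bigcap_{a\in\W_j}F(X_a)\neq\emptyset$ for some $j$.}\\

\textbf{Proof:} Suppose not. For each $j$, the open sets $\R^N\setminus F(X_a)$, $a\in\W_j$, then cover $\R^N$. Each of them contains the complement of the compact set $F(\mathcal S)$. By the Lebesgue number lemma there is $\ell>0$ such that, for every $j$ and every cube $Q$ of side $\ell$, some $a(j,Q)\in\W_j$ satisfies
\begin{equation}
Q\cap F(X_{a(j,Q)})=\emptyset.\label{miss}
\end{equation}
Let grid $j$ consist of the hyperplanes on which a coordinate lies in $\ell(\mathbb Z+j/m)$. Put
\[
\chi_j(\xi)=\min\{1,\ (2m/\ell)\operatorname{dist}(\xi,\text{grid }j)\}.
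\]
Each coordinate of $\xi$ is at distance less than $\ell/(2m)$ from $\ell(\mathbb Z+j/m)$ for at most one $j$. Hence $\chi_j(\xi)=1$ for at least $m-N$ indices.

Let $Q_j(\xi)$ be a cube of grid $j$ containing $\xi$. Let $s_j(\xi)$ be the mixture of the point mass at $a(j,Q_j(\xi))$, with weight $\chi_j(\xi)$, and the uniform distribution on $\W_j$. Since $\chi_j$ vanishes on grid $j$, the map $s=(s_1,\dots,s_m):\R^N\to\mathcal S$ is continuous. The map $F\circ s$ has bounded range, so Brouwer's theorem gives a point $\xi=F(s(\xi))$. By assumption, $s(\xi)\in X_{a(j,Q_j(\xi))}$ for some $j$. This contradicts \eqref{miss}. $\blacksquare$\\

We now iterate Lemma 1 in time. Fix integers $m,M,q\ge1$, numbers $h,b>0$ and a matrix $H_0$. \emph{Step $k$} is the interval $(kh,(k+1)h]$, $k\ge0$. For a sequence $\jj=(j_1,j_2,\dots)$ of letters from $\{1,\dots,m\}$, call $(j_1,\dots,j_k)$ its \emph{prefix} and $(j_{k+1},\dots,j_{k+M})$ its \emph{word} at step $k$. Let $\W_j$ be the set of words with first letter $j$.

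A \emph{concealing family} assigns to each $\jj$ a locally absolutely continuous function $x_\jj$ and a disturbance $w_\jj$, so that the following hold at each step and for each fixed prefix.
\begin{itemize}
\item[(C1)] On the step, $x_\jj$ and $w_\jj$ depend only on the word $a$. Writing them as $x_a$ and $w_a$, the output $Cx_a+Dw_a$ is independent of $a$.
\item[(C2)] There are inputs $u^\alpha$ on the step, continuous in $\alpha\in\mathcal S$ for the uniform norm, such that $x_a$ solves the plant equation with $u^\alpha$ and $w_a$ whenever $a\in\W_j$ and $\alpha_j=a$.
\item[(C3)] For any $q$ words with distinct first letters and any $\zeta\in\mathcal L_2$, one of these words satisfies $\int_{\rm step}\ee^{2\beta t}\|H_0(x_a-\zeta)\|^2dt\ge b$.
\end{itemize}

\emph{\textbf{Lemma 2.} Suppose the plant has a concealing family with $m\ge N+q$. For every observer of order $N$ there are $\jj$ and an input such that $x_\jj$ is a trajectory with disturbance $w_\jj$, and $\int_{\rm step}\ee^{2\beta t}\|H_0e\|^2dt\ge b$ on every step.}\\

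\textbf{Proof:} We construct letters $j_k$ and states $\xi_k$ with the following property. For every $\jj$ with prefix $(j_1,\dots,j_k)$, some input on $(0,kh]$ makes $x_\jj$ a trajectory and leaves the observer in the state $\xi_k$. Start with $\xi_0=\xi(0)$.

Given the prefix and $\xi_k$, run the observer over step $k$ with the input $u^\alpha$ and the common output from (C1). For $\alpha\in\mathcal S$ these signals continue an actual trajectory, by (C2). Let $F(\alpha)$ be the final state and $\hat x^\alpha$ the estimate. For $a\in\W_j$ put
\[
X_a=\Big\{\alpha\in\mathcal S:\ \alpha_j=a,\ \int_{\rm step}\ee^{2\beta t}\|H_0(x_a-\hat x^\alpha)\|^2dt\ge b\Big\}.
\]
By Definition 1, $F$ is continuous and $X_a$ is closed. The assumption of Lemma 1 follows from (C3). So there are a letter $j_{k+1}$, a state $\xi_{k+1}$, and points $\alpha^k(a)\in X_a$ with $F(\alpha^k(a))=\xi_{k+1}$ for all $a\in\W_{j_{k+1}}$. This completes the induction.

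Let $\jj$ be the resulting infinite sequence, and let $a_k$ be its word at step $k$. Apply $u^{\alpha^k(a_k)}$ on step $k$. The observer passes through the states $\xi_k$, and the error bound holds because $\alpha^k(a_k)\in X_{a_k}$. $\blacksquare$\\

The third lemma turns infeasibility of the LMI into a motion with zero output. It uses the standard duality argument behind the Kalman--Yakubovich--Popov lemma; compare \cite{Rantzer}.\\

\emph{\textbf{Lemma 3.} Let $(\gamma,\mu)$ be a positive pair outside the closure of $\mathcal F_\beta$. There are $T>0$ and smooth matrix functions $d,f,\omega$ on $(-\infty,0]$, with a common number $\nu$ of columns and vanishing for $t\le-T$, such that}
\begin{equation}
\dot d=(A+\beta I)d+f+B\omega,\qquad Cd+D\omega=0,\qquad \int_{-T}^0\|f\|^2<\gamma^2\int_{-T}^0\|d\|^2,\label{profile}
\end{equation}
\emph{and either $\omega=0$ or $\int_{-T}^0\|Hd\|^2>\mu^2\int_{-T}^0\|\omega\|^2$.}\\

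\textbf{Proof:} Choose an infeasible pair with $0<\gamma_0<\gamma$ and $\mu_0>\mu$. The matrices in \eqref{LMI} for this pair form a convex set disjoint from the negative definite cone. Hence some nonzero $Z\ge0$ has nonnegative inner product with all of them. Factor $Z$ as $[E;V;W][E;V;W]^T$, where the three blocks are stacked, and put $Y=(A+\beta I)E+V+BW$. Varying $G$, $P$ and $\tau$ gives
\begin{equation}
(CE+DW)E^T=0,\quad YE^T+EY^T\ge0,\quad \|V\|\le\gamma_0\|E\|,\quad \|HE\|\ge\mu_0\|W\|.\label{dual}
\end{equation}
Thus $E\ne0$. Multiply $E,V,W$ on the right by a matrix whose columns are an orthonormal basis of the row space of $E$. This preserves \eqref{dual} and gives $E$ full column rank, so now $CE+DW=0$.

If $E^T\zeta=0$, then $\zeta^T(YE^T+EY^T)\zeta=0$. Semidefiniteness gives $EY^T\zeta=0$, and so $Y^T\zeta=0$. Therefore $Y=E\Lambda$ for some $\Lambda$, and $\Lambda+\Lambda^T\ge0$. Add $\varepsilon I$ to $\Lambda$ and $\varepsilon E$ to $V$, with $\varepsilon>0$ small. Then
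\[
E\Lambda=(A+\beta I)E+V+BW,\qquad \Lambda+\Lambda^T>0,\qquad\|V\|<\gamma\|E\|.
\]
The function $\Psi(t)=\ee^{\Lambda t}(\Lambda+\Lambda^T)^{1/2}$ satisfies $\int_{-\infty}^0\Psi\Psi^T=I$. Take a smooth $\chi$ with values in $[0,1]$ that vanishes for $t\le-T$, equals $1$ for $t\ge1-T$, and has $|\dot\chi|\le2$. Set
\[
d=\chi E\Psi,\qquad f=\chi V\Psi+\dot\chi E\Psi,\qquad\omega=\chi W\Psi .
\]
The two equations in \eqref{profile} hold. As $T\to\infty$, the integrals of $\|d\|^2$, $\|f\|^2$, $\|Hd\|^2$ and $\|\omega\|^2$ tend to $\|E\|^2$, $\|V\|^2$, $\|HE\|^2$ and $\|W\|^2$. A large $T$ therefore works, and the two alternatives correspond to $W=0$ and $W\neq0$. $\blacksquare$\\

\emph{\textbf{Theorem 1.} Let $\gamma,\mu>0$ and $\beta\ge0$.}
\begin{itemize}
\item[(a)] \emph{If $(\gamma,\mu)\in\mathcal F_\beta$, then for every $r$ and every $\gamma$-admissible $\Phi$, the plant $(\Sigma_r)$ has an observer of order $nr$ with performance $(\mu,\beta)$.}
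\item[(b)] \emph{If $(\gamma,\mu)$ is outside the closure of $\mathcal F_\beta$, there is $c>0$ with the following property. For every sufficiently large $r$ there is a $\gamma$-admissible $\Phi$ for which $(\Sigma_r)$ has no observer of order at most $\ee^{cr}$ with performance $(\mu,\beta)$.}
\end{itemize}

\textbf{Proof:} Part (a) is the usual argument, as in \cite{AM}. Take
\[
\dot{\hat x}=A\hat x+\Phi(\hat x,u)+P^{-1}G(y-C\hat x),\qquad \mathcal V=\operatorname{tr}(e^TPe).
\]
Apply \eqref{LMI} to each column of $[e;\Phi(x,u)-\Phi(\hat x,u);w]$, add the results, and use the Lipschitz bound. This gives $\dot{\mathcal V}+2\beta\mathcal V+\|z\|^2-\mu^2\|w\|^2\le-\varepsilon\|e\|^2$ for some $\varepsilon>0$, which implies \eqref{decay} and \eqref{gain}.

For part (b) we build a concealing family from time shifts of the motion in Lemma 3.

\emph{Constants.} Put $H_0=I$ if $\omega=0$, and $H_0=H$ otherwise. For an integer $M$, let $h=T/M$ and form the block row
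\[
\mathbf d(s)=[\,d(s-h)\ \ d(s-2h)\ \cdots\ d(s-Mh)\,],\qquad 0\le s\le h.
\]
Define $\mathbf f$ and $\boldsymbol\omega$ in the same way. The quantity $h\|\mathbf d(s)\|^2$ is a Riemann sum, and it tends to $\int_{-T}^0\|d\|^2$ uniformly in $s$ as $M\to\infty$. The same holds for $\mathbf f$, $\boldsymbol\omega$ and $H_0\mathbf d$. So we can fix $M$, and then $\epsilon\in(0,1/2)$, $q\geq2$ and $\gamma_1<\gamma$, such that for all $s\in[0,h]$
\begin{align}
(1+2\epsilon)\|\mathbf f(s)\|^2&\le\gamma_1^2(1-2\epsilon)\|\mathbf d(s)\|^2,\label{c1}\\
(1-1/q)(1-2\epsilon)\|H_0\mathbf d(s)\|^2&>\mu^2(1+\epsilon)\|\boldsymbol\omega(s)\|^2.\label{c2}
\end{align}
Let $b>b'$ be the integrals over $[0,h]$ of the two sides of \eqref{c2}, and let $\eta=\epsilon/(M\nu)$. None of these constants depends on $r$.

\emph{Labels.} Two independent uniform vectors in $\{\pm r^{-1/2}\}^r$ have inner product of modulus above $\eta$ with probability at most $2\ee^{-\eta^2r/2}$, by Hoeffding's inequality. By the union bound, $\R^r$ contains $\lfloor\ee^{\eta^2r/4}\rfloor$ unit vectors whose pairwise inner products have modulus at most $\eta$. Let $m$ be the largest integer with
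\begin{equation}
\nu Mm^M\le\ee^{\eta^2r/4}.\label{m}
\end{equation}
To each pair consisting of a residue modulo $M$ and a string of $M$ letters, assign a $\nu\times r$ matrix whose rows are among these vectors. Use no vector twice. For a sequence $\jj$, extended by $j_i=1$ for $i\le0$, let $p_i$ be the matrix assigned to $(i\bmod M;\ j_{i-M+1},\dots,j_i)$. This is in the spirit of a tree code \cite{Schulman}: one letter changes $M$ consecutive labels.

Fix a step $k$ and a prefix. For a word $a$, let $\mathbf p_a$ be the stack of $p_{k+1},\dots,p_{k+M}$. Its rows are distinct. If $a$ and $a'$ have different first letters, then $\mathbf p_a$ and $\mathbf p_{a'}$ share no row. Hence
\[
\|\mathbf p_a\mathbf p_a^T-I\|_2\le\epsilon,\qquad\|\mathbf p_a\mathbf p_{a'}^T\|_2\le\epsilon .
\]
For such $a,a'$ and every matrix $K$ with $M\nu$ columns, it follows that
\begin{equation}
\|K\mathbf p_a\|^2\le(1+\epsilon)\|K\|^2,\qquad
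\big|\,\|K(\mathbf p_a-\mathbf p_{a'})\|^2-2\|K\|^2\big|\le4\epsilon\|K\|^2.\label{gram}
\end{equation}

\emph{Motions.} Extend $d$ to a smooth function of compact support on $\R$. For $t>0$, put $\omega=0$ and define $f$ by the first equation in \eqref{profile}. Set
\[
(\tilde x,\tilde v,\tilde w)(t)=\sum_{i\ge1}\big(d(t-ih)p_i,\ f(t-ih)p_i,\ \omega(t-ih)p_i\big),
\]
and let $x_\jj=\ee^{-\beta t}\tilde x$ and $w_\jj=\ee^{-\beta t}\tilde w$. Then
\begin{equation}
\dot x_\jj=Ax_\jj+\ee^{-\beta t}\tilde v+Bw_\jj.\label{motion}
\end{equation}
On step $k$, in the local time $s=t-kh$,
\[
\tilde x_a=\bar x+\mathbf d\,\mathbf p_a,\qquad\tilde v_a=\bar v+\mathbf f\,\mathbf p_a,\qquad\tilde w_a=\boldsymbol\omega\,\mathbf p_a,
\]
where $\bar x$ and $\bar v$ collect the terms with $i\le k$ and depend only on the prefix. Since $C\mathbf d+D\boldsymbol\omega=0$, (C1) holds.

For $q$ words with distinct first letters and any $\zeta$, \eqref{gram} gives
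\[
\frac1q\sum_a\|H_0(\tilde x_a-\zeta)\|^2\ge\frac1{2q^2}\sum_{a,a'}\|H_0(\tilde x_a-\tilde x_{a'})\|^2\ge\Big(1-\frac1q\Big)(1-2\epsilon)\|H_0\mathbf d\|^2 .
\]
Integrating over the step proves (C3).

\emph{The nonlinearity.} Select one word from each $\W_j$. By \eqref{c1} and \eqref{gram}, any two selected words satisfy
\[
\|\tilde v_a(s)-\tilde v_{a'}(s)\|\le\gamma_1\|\tilde x_a(s)-\tilde x_{a'}(s)\|.
\]
These functions extend smoothly to $[0,h]$. Hence, for suitable $K_0$ and $K_1=K_0(\gamma^2-\gamma_1^2)^{-1/2}$,
\begin{align*}
\|\tilde v_a(s)-\tilde v_{a'}(s')\|&\le\gamma_1\|\tilde x_a(s)-\tilde x_{a'}(s')\|+K_0|s-s'|\\
&\le\gamma\big(\|\tilde x_a(s)-\tilde x_{a'}(s')\|^2+K_1^2|s-s'|^2\big)^{1/2}.
\end{align*}
Kirszbraun's theorem \cite{Kirsz} states that a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant. It gives a continuous map $\varphi(x,s)$, $\gamma$-Lipschitz in $x$, with $\varphi(\tilde x_a(s),s)=\tilde v_a(s)$ for every selected word.

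Since $d$ has compact support and there are finitely many labels, only finitely many arcs $(\tilde x_a,\tilde v_a)$ occur over all steps and prefixes. So finitely many maps $\varphi_\theta$ serve all selections. Define
\begin{equation}
\Phi(x,u)=\sigma\sum_\theta\pi_\theta\,\varphi_\theta(x/\sigma,s),\qquad u=(\sigma,s,\pi),
\end{equation}
where $0<\sigma\le1$, $0\le s\le h$, and $\pi$ is a probability vector. This $\Phi$ is $\gamma$-admissible.

Given $\alpha\in\mathcal S$, select the words independently according to $\alpha_1,\dots,\alpha_m$, and let $\pi^\alpha$ be the law of the resulting index $\theta$. Put $u^\alpha(t)=(\ee^{-\beta t},t-kh,\pi^\alpha)$, which is continuous in $\alpha$. If $\alpha_j=a$, every selection of positive probability contains $a$. Thus $\Phi(x_a,u^\alpha)=\ee^{-\beta t}\tilde v_a$, and \eqref{motion} proves (C2).

\emph{Conclusion.} Let $N\le m-q$ and take the trajectory given by Lemma 2. If $\omega=0$, then $w=0$ and $\int_{\rm step}\ee^{2\beta t}\|e\|^2\ge b$ on every step, so \eqref{decay} fails. Otherwise \eqref{gram} shows that each step adds at least $b-b'>0$ to the integral in \eqref{gain}, so \eqref{gain} fails. By \eqref{m}, $m-q\ge\ee^{cr}$ for large $r$, with $c=\eta^2/(8M)$. $\blacksquare$\\

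Taking $B,D,H$ and $\beta$ to be zero gives the statement for the Lipschitz constant alone.\\

\emph{\textbf{Corollary 1.} If $\gamma<\gamma^*$, then $(\Sigma_r)$ has a convergent observer of order $nr$ for every $\gamma$-admissible $\Phi$. If $\gamma>\gamma^*$, there is $c>0$ such that, for every large $r$, some $\gamma$-admissible $\Phi$ admits no convergent observer of order at most $\ee^{cr}$.}\\

\textbf{Remark 1.} Theorem 1 also holds for the matrix-type bound $\|\Phi(x_1,u)-\Phi(x_2,u)\|\le\gamma\|\Gamma(x_1-x_2)\|$ of \cite{AM}, when $\Gamma$ is invertible. Replace $\gamma^2I$ by $\gamma^2\Gamma^T\Gamma$ in \eqref{LMI}, and use the Euclidean norm $\|\Gamma x\|$ in each inequality that involves a Lipschitz constant.\\

\textbf{Remark 2.} We have not imposed the normalization $\Phi(0,u)=0$ of \cite{AM}. Imposing it lowers our bounds on the order by at most $nr$. Indeed, let $\dot\zeta=A\zeta-\Phi(-\zeta,u)$ with $\zeta(0)=0$. Then $x+\zeta$ obeys the plant with input $(u,\zeta)$ and normalized nonlinearity $\Phi(\cdot-\zeta,u)-\Phi(-\zeta,u)$. An observer for that plant, together with the state $\zeta$, is an observer for the original one.

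\section{Observers of Exponential Order}

Theorem 1(b) would also hold if no observer existed beyond the front. We now construct observers that can work there. Since $(\Sigma_r)$ is itself a plant of dimension $nr$, we take $r=1$. By rescaling time and transforming the output, we assume from now on that
\begin{equation}
\|A\|_2\le1,\qquad CC^T=I.\label{norm}
\end{equation}
Call a nonvanishing $C^1$ function $d$ on an interval $[t_0,t_1]$ a \emph{$\gamma$-silent motion} if $Cd=0$ and $\|\dot d-Ad\|\le\gamma\|d\|$. The \emph{overshoot} $R(\gamma)\in[1,\infty]$ is the supremum of $1$ and all ratios $\|d(t_1)\|/\|d(t_0)\|$ of such motions.\\

\emph{\textbf{Lemma 4.} Let $\gamma\ge0$, $\lambda>0$, $\gamma+\lambda\le1$, $R=R(\gamma+\lambda)<\infty$ and $\delta=\lambda/100$. Let $e$ be right continuous, piecewise absolutely continuous, and zero for negative times. Suppose $\dot e=Ae+v+f$ between its jumps, with $\|v\|\le\gamma\|e\|$. Let $\mathfrak m(s)$ be the sum of $\int_{s-\delta}^s(\|f\|+\|Ce\|/\delta)$ and the norms of the jumps in $[s-\delta,s]$. Then}
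\begin{equation}
\|e(t)\|\le2R\delta^{-2}\sup_{s\le t}\ee^{-\lambda(t-s)/2}\,\mathfrak m(s).\label{iss}
\end{equation}

\textbf{Proof:} Call $s$ \emph{quiet} if $\mathfrak m(s)<\delta^2\|e(s)\|$. For quiet $s$ and $s'\in[s-\delta,s]$, the equation gives
\[
\|e(s')-e(s)\|\le2\delta\sup_{[s-\delta,s]}\|e\|+\delta^2\|e(s)\|,
\]
and hence
\begin{equation}
\|e(s')-e(s)\|\le3\delta\|e(s)\|.\label{osc}
\end{equation}
Let $\phi$ be the symmetric hat function of integral one on $[0,\delta]$, so that $\phi\le2/\delta$ and $|\dot\phi|\le4/\delta^2$. The function $d=(I-C^TC)(\phi*e)$ is $C^1$ and $Cd=0$. With the jumps regarded as point masses,
\[
\dot d-Ad=\phi*v+\phi*(f+\text{jumps})-C^T(\dot\phi*Ce)+AC^T(\phi*Ce).
\]
At a quiet time, therefore,
\[
\|\dot d-Ad\|\le\gamma(1+3\delta)\|e\|+5\mathfrak m/\delta\le(\gamma+8\delta)\|e\|,\qquad\|d-e\|\le4\delta\|e\|.
\]
These imply $\|\dot d-Ad\|\le(\gamma+13\delta)\|d\|$. Thus $\ee^{\lambda s/2}d(s)$ is $(\gamma+\lambda)$-silent on every interval of quiet times.

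If $t$ is not quiet, \eqref{iss} is immediate. Otherwise, since negative times are not quiet, there are $s_1\le s_2\le t$ such that $s_2-s_1\le\delta$, $s_1$ is not quiet, and all of $[s_2,t]$ is quiet. The definition of $R$ and \eqref{osc} give
\[
\|e(t)\|\le\frac{1+4\delta}{1-4\delta}R\,\ee^{-\lambda(t-s_2)/2}\|e(s_2)\|,\qquad
\|e(s_2)\|\le\frac{\|e(s_1)\|}{1-3\delta}\le\frac{\mathfrak m(s_1)}{\delta^2(1-3\delta)}.
\]
Since $\delta\le1/100$, \eqref{iss} follows. $\blacksquare$\\

The next observer combines minimum-energy estimation \cite{Mortensen} with a grid that moves and shrinks, as in estimation at finite data rates \cite{LM}.\\

\emph{\textbf{Theorem 2.} Assume \eqref{norm}. Let $\gamma,\lambda>0$, $\gamma+\lambda\le1$ and $R=R(\gamma+\lambda)<\infty$. For every $\gamma$-admissible $\Phi$, the plant $(\Sigma_1)$ has an observer of order at most $(10^{10}R/\lambda^4)^n$ such that, for some constant $K'$,}
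\begin{equation}
\|e(t)\|\le K'\Big(\ee^{-\lambda t/6}\|x(0)\|+\int_0^t\ee^{-\lambda(t-s)/6}\|w(s)\|\,ds\Big).\label{upper}
\end{equation}
\emph{In particular, it converges exponentially and has a finite $\mathcal L_2$ gain.}\\

\textbf{Proof:} Put $\delta=\lambda/100$, $K=4R\delta^{-3}$ and $\eta=\lambda/(200K)$. Let $\{g_j\}$ be an $\eta$-net of the unit ball of $\R^n$ with $g_1=0$ and at most $(3/\eta)^n$ points. The observer stores a point $\zeta_j$ and a cost $c_j$ for each $j$, all initially zero. Its order is at most $(n+1)(3/\eta)^n\le(10^{10}R/\lambda^4)^n$. Between integer times,
\[
\dot\zeta_j=A\zeta_j+\Phi(\zeta_j,u),\qquad\dot c_j=-\tfrac\lambda2c_j+\|y-C\zeta_j\|,\qquad\hat x=\zeta_1.
\]
At an integer time, form
\[
c_*=\min_jc_j,\qquad V(\zeta)=\min_j(c_j+\|\zeta-\zeta_j\|),\qquad J(\zeta)=\max_j(\|\zeta-\zeta_j\|^2-2K^2c_j^2).
\]
Let $\zeta_*$ minimize $J$, and reset
\[
\zeta_j^+=\zeta_*+2Kc_*g_j,\qquad c_j^+=V(\zeta_j^+).
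\]
Since $J(\zeta)-\|\zeta\|^2$ is convex, the minimizer is unique and depends continuously on the stored data. So Definition 1 is satisfied.

By induction, $\zeta_j(t)$ is the endpoint of a path from $0$ that follows the undisturbed plant between jumps. The cost $c_j(t)$ is the sum of its jump sizes and its integrated output residual, discounted at rate $\lambda/2$. Lemma 4, applied to the difference between $x$ and this path, gives
\[
\|x-\zeta_j\|\le K(c_j+\psi),\qquad
\psi(t)=\ee^{-\lambda t/2}\|x(0)\|+\int_0^t\ee^{-\lambda(t-s)/2}(\|Bw\|+\|Dw\|)\,ds .
\]
At an integer time $k$ we thus have $J(x)\le2K^2\psi^2$. Also $J(\zeta_*)\ge-2K^2c_*^2$ and $J(x)\ge J(\zeta_*)+\|x-\zeta_*\|^2$. Hence
\begin{equation}
\|x(k)-\zeta_*\|\le2K(c_*+\psi(k)).\label{centre}
\end{equation}
Let $V_k=V(x(k))$, so that $c_*\le V_k$. By \eqref{centre}, some $\zeta_j^+$ lies within $\rho_k=2K(\eta V_k+\psi(k))$ of $x(k)$. Its cost is at most $V_k+\rho_k$, because $V$ is $1$-Lipschitz.

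Put $\Omega_k=\int_k^{k+1}(\|Bw\|+\|Dw\|)$. By Gronwall's inequality, this point stays within $\ee^2(\rho_k+\Omega_k)$ of $x$ until time $k+1$. Therefore
\[
V_{k+1}\le\ee^{-\lambda/2}V_k+16(\rho_k+\Omega_k)\le(1-\lambda/6)V_k+32K\psi(k)+16\Omega_k,
\]
where we used $\ee^{-\lambda/2}\le1-\lambda/3$. Also $V_0=\|x(0)\|$. Solving this recursion and using \eqref{centre} proves \eqref{upper} at integer times. Gronwall's inequality extends it to the times between them. $\blacksquare$

\section{A Single Plant with an Explicit Nonlinearity}

The nonlinearity in Theorem 1 needs many copies and has a very large input vector. If we give up the exact threshold, both features can be removed.

Let $\sigma_1$ be the triangle wave of period $1$ and slopes $\pm1$ with $\sigma_1(s)=s$ for $|s|\le1/4$. Let $\sigma_2(s)=\min\{1/4,\max\{0,1/2-|s|\}\}$. Define
\begin{equation}
\Phi_0(x,u)=u_0+Ux+b_1\sigma_1(g^Tx)+b_2\sigma_2(g^Tx-\theta).\label{phi0}
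\end{equation}
The input $u=(u_0,U,b_1,b_2,g,\theta)$ has dimension $n^2+4n+1$ and is restricted by
\begin{equation}
\|U\|_2+(\|b_1\|+\|b_2\|)\|g\|\le\gamma.\label{restr}
\end{equation}
Thus $\Phi_0$ is $\gamma$-admissible.\\

\emph{\textbf{Theorem 3.} Assume \eqref{norm} and let $0<\gamma\le1$. The order $N$ of every convergent observer for $(\Sigma_1)$ with the nonlinearity \eqref{phi0} satisfies}
\begin{equation}
N+2\ \ge\ \Big(\frac{\gamma R(\gamma/8)}{200}\Big)^{1/2}\ \ge\ 10^{-4}\Big(\frac{\gamma^3}{\gamma^*}\Big)^{1/2}.\label{single}
\end{equation}

\textbf{Proof:} Let $m=N+2$ and suppose the first inequality fails. Then there is a $(\gamma/8)$-silent motion $d$ on an interval $[0,T+1]$ with
\[
\|d(0)\|=1,\qquad\rho=\|d(T+1)\|\ge200m^2/\gamma .
\]
Its norm changes by a factor of at most $4$ in unit time. Hence $T>1$, $\|d\|\le4$ on $[0,1]$, and $\|d\|\ge\rho/4$ on $[T,T+1]$. The matrix $\Delta=(\dot d-Ad)d^T/\|d\|^2$ satisfies $\dot d=(A+\Delta)d$ and $\|\Delta\|_2\le\gamma/8$.

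We build a concealing family with $M=q=2$, $h=T$, $H_0=I$, $\beta=0$ and $w=0$. Parametrize each step by $t\in(1,T+1]$. Let $(j,j')$ be the word, and let $i$ be the last letter of the prefix, with $i=0$ at the first step. Put $\zeta(t)=\frac{T-t}{T-1}d(T+1)$ and
\[
x(t)=\begin{cases}
i\,\zeta(t)+j\,d(t),&1\le t\le T,\\
j\,d(t)+j'\chi_j(t)\,d(t-T),&T\le t\le T+1.
\end{cases}
\]
Here $\chi_j$ rises linearly from $0$ to $1$ on the slot $I_j=T+(\frac{j-1}m,\frac jm]$ and is constant before and after it. The step ends at $j\,d(T+1)+j'd(1)$, which is where the next step begins. The output is $iC\zeta$ on the first part and $0$ on the second, so (C1) holds. Motions with different $j$ are at least $\|d\|$ apart on $[1,T]$, so (C3) holds with $b=\frac14\int_1^T\|d\|^2$.

For (C2), on $(1,T]$ take $U=\Delta$ and $u_0=i(\dot\zeta-(A+\Delta)\zeta)$, and set the other components to zero. On $(T,T+1]$ take $u_0=0$ and
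\[
g=\frac{d(t)}{\|d(t)\|^2},\qquad b_1=(\Delta(t-T)-\Delta(t))d(t),\qquad U=\Delta(t-T)-b_1g^T.
\]
On the slot $I_l$ take $\theta=l$ and $b_2=4m\bar\alpha_l\,d(t-T)$, where $\bar\alpha_l$ is the mean of the second letter under $\alpha_l$. These inputs are continuous in $\alpha$. They satisfy \eqref{restr}, whose left side is at most $3\gamma/8+\gamma/4+64m^2/\rho\le\gamma$.

Along the motion, $|g^Tx-j|\le16m/\rho\le1/4$ on $(T,T+1]$. Hence $g^Tx-\sigma_1(g^Tx)=j$, and $\sigma_2(g^Tx-l)$ equals $1/4$ for $l=j$ and $0$ otherwise. If $\alpha_j=(j,j')$, it follows that
\[
\Phi_0(x,u^\alpha)=\Delta(t-T)x-jb_1+j'\dot\chi_j\,d(t-T)=\dot x-Ax .
\]
This proves (C2). Lemma 2 now contradicts convergence, and the first inequality follows.

For the second inequality, let $\lambda=\gamma/8$. We may assume that $R=R(\lambda)$ and $\gamma^*$ are finite. For $\gamma'>\gamma^*$, Lemma 3 with $B,D,H,\beta$ zero gives a function $d$ that starts from zero and satisfies
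\[
Cd=0,\qquad\dot d=Ad+f,\qquad\int\|f\|^2<\gamma'^2\int\|d\|^2 .
\]
Apply Lemma 4, with Lipschitz constant zero, to each column. The Cauchy--Schwarz inequality gives
\[
\|d(t)\|^2\le8R^2\delta^{-3}\int_{-\infty}^t\ee^{-\lambda(t-s)}\|f(s)\|^2ds .
\]
Integrating in $t$ yields $\int\|d\|^2\le(3000R/\lambda^2)^2\int\|f\|^2$. Letting $\gamma'\downarrow\gamma^*$, we obtain $3000R\gamma^*\ge\lambda^2$, which implies the second inequality in \eqref{single}. $\blacksquare$\\

\textbf{Example:} Let $(A,C)$ be the chain of $n$ integrators,
\[
(Ax)_i=x_{i+1}\ \ (i<n),\qquad (Ax)_n=0,\qquad Cx=x_1 .
\]
We bound its overshoot from both sides.

For the lower bound, put $l=n-2$, $d_1=0$ and $d_i(t)=t^{n-i}/(n-i)!$ for $i\ge2$. On $[0,l/4]$ we have $\|d\|\ge1$ and $\|\dot d-Ad\|=t^l/l!\le(\ee/4)^l$. At $t=l/4$ the components of $d$ sum to at least $\frac34\ee^{l/4}$, because $\sum_{i>l}t^i/i!\le(t/l)\ee^t$. Thus
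\begin{equation}
R(\gamma)\ge\frac{\ee^{(n-2)/4}}{2\sqrt n}\qquad\text{for }\gamma\ge(\ee/4)^{n-2}.\label{Rlow}
\end{equation}

For the upper bound we use logarithmic convexity, as in \cite{AN}. Let $d$ be a $\gamma$-silent motion of $r$ copies of the chain, with $\gamma\le1/(2n^2)$. Extend its rows by zeros to an element of $\ell^2(\mathbb Z;\R^r)$. Since $d_1=0$, we have $\dot d=Sd+v$, where $(Sd)_i=d_{i+1}$ and $\|v\|\le\gamma\|d\|$. Put
\[
S_0=\frac{S+S^T}2,\qquad\varrho=\frac{\langle S_0d,d\rangle}{\|d\|^2}\in[-1,1],\qquad\varsigma=\frac{\|(S_0-\varrho)d\|}{\|d\|}.
\]
The skew part of $S$ commutes with $S_0$, so
\[
\dot\varrho=2\varsigma^2+\frac{2\langle(S_0-\varrho)d,v\rangle}{\|d\|^2}\ge2\varsigma(\varsigma-\gamma).
\]
With $f=(S_0-\varrho)d$, the recurrence $d_{i+1}=2\varrho d_i-d_{i-1}+2f_i$ and the values $d_0=d_1=0$ give
\[
d_i=2\sum_{k=1}^{i-1}U_{i-1-k}(\varrho)f_k .
\]
Here $U_k$ is the Chebyshev polynomial of the second kind, and $|U_k(\varrho)|\le k+1$. Young's inequality gives $\|d\|\le n^2\|f\|$. Therefore $\varsigma\ge n^{-2}\ge2\gamma$ and $\dot\varrho\ge n^{-4}$. The motion lasts at most $2n^4$, and so, for every number of copies,
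\begin{equation}
R\big(1/(2n^2)\big)\le\ee^{4n^4}.\label{Rup}
\end{equation}

\emph{\textbf{Corollary 2.} For the chain of $n$ integrators with $n$ sufficiently large, the following hold.}
\begin{itemize}
\item[(a)] \emph{With the nonlinearity \eqref{phi0} and $\gamma=\ee^{-n/8}$, the plant $(\Sigma_1)$ has an exponentially convergent observer of finite order and finite $\mathcal L_2$ gain. Every convergent observer has order at least $\ee^{n/20}$.}
\item[(b)] \emph{The LMI optimum satisfies $\gamma^*\le\ee^{-n/8}$.}
\item[(c)] \emph{Fix $n$ and $\gamma\in(\gamma^*,1/(4n^2)]$. The least order of a convergent observer for $(\Sigma_r)$, maximized over the $\gamma$-admissible nonlinearities, is $\ee^{\Theta(r)}$ as $r\to\infty$.}
\end{itemize}

\textbf{Proof:} Theorem 2 with $\lambda=1/(4n^2)$, together with \eqref{Rup}, gives the existence statement in (a) and the upper bound in (c). By Theorem 3 and \eqref{Rlow}, the order in (a) satisfies $N+2\ge c_0n^{-1/4}\ee^{n/16}$ for an absolute constant $c_0>0$. This proves the lower bound in (a). It also proves (b), since an observer of order $n$ would otherwise exist. The lower bound in (c) is Corollary 1. $\blacksquare$

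\section{Conclusion}

For coupled copies of a plant with known inputs and no parametric uncertainty, the Pareto front of \eqref{LMI} is the exact limit of continuous observers of subexponential order, in the worst case over Lipschitz nonlinearities. On the feasible side, the Luenberger structure is enough. Strictly beyond the front, no change of structure avoids exponentially many states. For integrator chains, observers of exponential order tolerate Lipschitz constants exponentially larger than the LMI optimum, so the barrier there is one of memory rather than detectability. For a single copy we obtained the bound \eqref{single}, but not an exact threshold. The exact front under the parametric uncertainties of \cite{AM} is not addressed here.

\end{document}
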